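\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Proof of Oracle Efficiency in the Generalized Additive Partially Linear Model, with a Correction for the Linear Part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, H\"ardle and Zhang state two oracle efficiency theorems for the generalized additive partially linear model under $\alpha$-mixing. Their Theorem 2 says that the spline-backfitted kernel estimator is within $O(n^{-1/2}\log n)$ of the oracle smoother, almost surely and uniformly on $[0,1]$. We give a short, self-contained proof of it at full strength. Spline basis functions and kernels are treated as test functions of one kind, so that a single linearization handles both stages of the estimator. Their Theorem 4 makes the corresponding claim for the linear coefficients and the empirical likelihood ratio. That theorem is false as stated. We give counterexamples, and the same argument yields the correct limits and the exact conditions for oracle efficiency.
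\end{abstract}

\section{Introduction}

The generalized additive partially linear model (GAPLM) relates a response $Y$ to predictors $\bT=(T_0,\ldots,T_{d_1})^\top$, with $T_0=1$, and $\bX\in[0,1]^{d_2}$ by
\[
\E(Y\mid\bT,\bX)=b'\{m(\bT,\bX)\},\qquad
m(\bT,\bX)=\bb^\top\bT+\sum_{\alpha=1}^{d_2}m_\alpha(X_\alpha).
\]
The function $b$ is known and $\E m_\alpha(X_\alpha)=0$. The conditional variance is $\sigma^2=a(\phi)b''(m)$ for a constant $a(\phi)>0$. Thus $Y=b'(m)+\sigma\varepsilon$, where $\varepsilon$ has mean $0$ and variance $1$ given $(\bT,\bX)$.

The spline-backfitted kernel (SBK) method fits the whole model with undersmoothed splines and then refits one component with a kernel. It was introduced in \cite{WY}, extended to link functions in \cite{LYH}, and carried over to the GAPLM by Liu, H\"ardle and Zhang \cite{LHZ}. A related two-stage estimator is treated in \cite{HM}, for independent data with exponential moments and with remainder $o_p(n^{-2/5})$. Finite-sample bounds for the identity link and Gaussian errors are given in \cite{GMW}. The spline estimator of the linear coefficients is studied for independent data in \cite{WLLC}.

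Two results of \cite{LHZ} compare feasible estimators with oracles: Theorem 2 for $m_1$, and Theorem 4, called the main result there, for $\bb$. We treat both. The first is our Theorem \ref{thm:sbk}. The second cannot be proved as stated, because it fails already in Gaussian linear regression. Our Theorem \ref{thm:beta} and Corollary \ref{cor} replace it.

The argument of \cite{LHZ} bounds random Hessians of growing dimension, obtains a preliminary rate, and splits the coefficient error into three vectors by successive changes of Hessian. For the kernel stage it refers to modified versions of Lemmas A.15 and A.16 of \cite{LYH}. We use none of these lemmas. Our proof rests on a deterministic supremum norm bound and one linearization of the score. Tested against splines, the linearization gives existence and an expansion of the first-stage fit in a single fixed point step. Tested against kernels, it shows that the second-stage score changes sign next to the oracle. No random matrix is inverted and no preliminary consistency proof is needed. The only probabilistic tools for Theorem \ref{thm:sbk} are a Bernstein inequality and the ergodic theorem.

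Several ingredients are classical. The lower bound for the norm of an additive function is due to Stone \cite{Stone}, and the passage from an $L^2$ bound to a uniform one through bounded joint densities is familiar from smooth backfitting \cite{MLN}. We bound the inverse of a band matrix by polynomial approximation, as in \cite{DMS}. Supremum norm analyses of spline and other partitioning estimators appear in \cite{Huang,CFS}, representers of series functionals in \cite{Newey}, and fixed point arguments in growing dimension in \cite{Portnoy}.

Section 2 lists the assumptions. Sections 3 and 4 define the oracle and feasible estimators and state the results. Section 5 gives the counterexamples, and the Appendix contains the proofs.

\section{Model assumptions}

Write $\E_n$ for the sample mean, $|\cdot|$ and $\|\cdot\|$ for the maximum and Euclidean norms of a vector, and $\|g\|_2^2=\E g^2$. Put
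\[
m_+=\sum\nolimits_\alpha m_\alpha,\quad m_{-1}=m-m_1,\quad e=\sigma\varepsilon,\quad w=b''(m),\quad \langle g,q\rangle=\E(wgq).
\]
Let $\mathcal M$ be the space of sums $\sum_\alpha g_\alpha(X_\alpha)$ with $\E g_\alpha=0$ and $\E g_\alpha^2<\infty$. The assumptions are numbered as in \cite{LHZ}.

\begin{enumerate}
\item[(A1)] Each $m_\alpha$ has a Lipschitz derivative on $[0,1]$.
\item[(A2)] $b\in C^3(\mathbb R)$ and $b''>0$. Both $b''$ and $b'''$ are bounded on a set $\Theta$ that contains all points within some fixed positive distance of the range of $m$.
\item[(A3)] $\E|\varepsilon|^{5/2}<\infty$.
\item[(A3$'$)] $\E(\varepsilon_i\mid \bT_j,\bX_j,\ j\le i;\ \varepsilon_j,\ j<i)=0$.
\item[(A4)] The density $f$ of $\bX$ satisfies $0<c_f\le f\le C_f<\infty$ on $[0,1]^{d_2}$.
\item[(A5)] The sequence $(\bT_i,\bX_i,\varepsilon_i)$ is strictly stationary, with strong mixing coefficients $\alpha(k)\le K_0\exp(-\lambda_0k)$ for some $K_0,\lambda_0>0$.
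\item[(A5$'$)] This sequence is independent and identically distributed.
\item[(A6)] $\E(|\bT|^{2+\delta}\mid\bX)\le C_\delta$ and $\E(\bT\bT^\top\mid\bX)\ge c_QI$ for positive constants $\delta,C_\delta,c_Q$.
\end{enumerate}

These conditions, with (A7) and (A8) below, are those of \cite{LHZ} with the parts we do not need removed. In particular, $b''$ need not be bounded away from zero, so the logistic link with unbounded $\bT$ is covered.

Three points of interpretation should be recorded. First, stationarity is implicit in \cite{LHZ}. Second, $\Theta$ is not defined there. If it is compact, the bound on $b'''$ is automatic; in any case that bound is used in the proof of Lemma A.4 of \cite{LHZ}. Third, (A3$'$) is the martingale condition of \cite{LHZ} with $\bT$ included among the predictors. Without this, even the oracle variance formula there fails, as $T_{i1}=\varepsilon_{i-1}+\varepsilon_{i+1}$ shows. Theorem \ref{thm:sbk} does not use (A3$'$).

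\section{Oracle estimators}

Let $A$ be an interval, possibly $\mathbb R$, whose interior contains $m_1([0,1])$. For $x\in[0,1]$ put $K_x=h^{-1}K\{(X_1-x)/h\}$.

\begin{enumerate}
\item[(A7)] $K$ is a symmetric density that is $C^1$ on $[-1,1]$ and zero elsewhere. Also $h=o(n^{-1/5})$ and $h^{-1}=O(n^{1/5}\log^\kappa n)$ for some $\kappa>0$.
\end{enumerate}

The oracle smoother $\tilde m_{K,1}(x)$ maximizes over $a\in A$ the function
\begin{equation}\label{local}
\tilde\ell(a,x)=\E_n\big[K_x\{Y(a+m_{-1})-b(a+m_{-1})\}\big].
\end{equation}
With $L(g)=\E_n\{Yg-b(g)\}$, the oracle estimator $\tilde\bb$ maximizes $L(\ba^\top\bT+m_+)$ over $\ba$. The oracle empirical likelihood ratio at the true parameter is
\begin{equation}\label{EL}
\tilde R(\bb)=\max\Big\{\prod\nolimits_i np_i:\ p_i\ge0,\ \sum\nolimits_i p_i=1,\ \sum\nolimits_i p_iZ_i=0\Big\},
\end{equation}
where $Z=\{Y-b'(\bb^\top\bT+m_+)\}\bT=e\bT$. Let $\Sigma=\E(w\bT\bT^\top)$. We need only the following facts about the oracles.

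\begin{lemma}\label{lem:oracle}
(i) Under (A1)--(A7), almost surely for all large $n$, $\tilde m_{K,1}(x)$ is the unique zero of $\tilde\ell'(\cdot,x)$ and $|\tilde m_{K,1}(x)-m_1(x)|\le n^{-1/5}$ for every $x\in[0,1]$.

(ii) Under (A1)--(A6) and (A3$'$), $\tilde\bb-\bb=\Sigma^{-1}\E_n(\bT e)+o_p(n^{-1/2})$.
\end{lemma}

\section{Spline-backfitted kernel estimators}

Let $H=1/(N+1)$. The linear splines on $[0,1]$ are spanned by $B_J(x)=(1-|x/H-J|)_+$, $0\le J\le N+1$.

\begin{enumerate}
\item[(A8)] $N/(n^{1/4}\log n)$ is bounded away from zero and infinity.
\end{enumerate}

The first-stage fit $\hat m=\hat\bb^\top\bT+\hat m_+$, with $\hat m_+=\sum_\alpha\hat m_\alpha$, maximizes $L$ over all coefficient vectors and all linear splines with $\E_n\hat m_\alpha=0$. Replacing $m_{-1}$ by $\hat m_{-1}=\hat m-\hat m_1$ in (\ref{local}) defines $\hat\ell(a,x)$ and its maximizer $\hat m_{\mathrm{SBK},1}(x)$. Replacing $m_+$ by $\hat m_+$ in the definition of $Z$ gives $\hat Z$, and then (\ref{EL}) gives $\hat R(\bb)$.

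\begin{theorem}[Theorem 2 of \cite{LHZ}]\label{thm:sbk}
Under (A1)--(A8), almost surely the estimators $\hat m$ and $\hat m_{\mathrm{SBK},1}$ exist and are unique for all large $n$, and
\[
\sup_{x\in[0,1]}|\hat m_{\mathrm{SBK},1}(x)-\tilde m_{K,1}(x)|=O(n^{-1/2}\log n).
\]
\end{theorem}

For the linear part, let $\Gamma$ be the coordinatewise projection of $\bT$ on $\mathcal M$ with respect to $\langle\cdot,\cdot\rangle$. Put
\[
\bT^\perp=\bT-\Gamma,\qquad
\Omega=\E(w\bT^\perp\bT^{\perp\top})=\Sigma-\E(w\Gamma\Gamma^\top),\qquad
\iota=(1,0,\ldots,0)^\top.
\]
Note that $\Gamma=0$ exactly when $\E(w\bT\mid X_\alpha)$ is constant for each $\alpha$.

\begin{theorem}[Corrected form of Theorem 4 of \cite{LHZ}]\label{thm:beta}
Assume (A1)--(A6), (A3$'$) and (A8).

(i) We have
\[
\hat\bb-\bb=\Omega^{-1}\E_n(\bT^\perp e)+\iota\,\E_nm_++o_p(n^{-1/2}).
\]
Consequently $\hat\bb^\circ=\hat\bb-\iota\,\E_nm_+$ satisfies
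\[
\sqrt n(\hat\bb^\circ-\bb)\xrightarrow{d}\mathcal N\{0,a(\phi)\Omega^{-1}\},\qquad
\sqrt n(\hat\bb^\circ-\tilde\bb)\xrightarrow{d}\mathcal N\{0,a(\phi)(\Omega^{-1}-\Sigma^{-1})\}.
\]

(ii) Under (A5$'$), with $V=a(\phi)\Omega^{-1}+\iota\iota^\top\E m_+^2$ and $W\sim\mathcal N(0,V)$,
\[
\sqrt n(\hat\bb-\bb)\xrightarrow{d}W,\qquad
-2\log\hat R(\bb)\xrightarrow{d}W^\top\Sigma W/a(\phi).
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm:beta}, for $k\ge1$, $\sqrt n(\hat\beta_k-\tilde\beta_k)\to_p0$ if and only if $(\Omega^{-1})_{kk}=(\Sigma^{-1})_{kk}$. Under (A5$'$) the following are equivalent:
\begin{enumerate}
\item[(a)] $\sqrt n(\hat\bb-\tilde\bb)\to_p0$;
\item[(b)] $\log\hat R(\bb)-\log\tilde R(\bb)\to_p0$;
\item[(c)] $-2\log\hat R(\bb)\xrightarrow{d}\chi^2_{d_1+1}$;
\item[(d)] $\Gamma=0$ and $m_+=0$.
\end{enumerate}
The limit of $-2\log\hat R(\bb)$ under (A5$'$) is never $\chi^2_{d_1}$.
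\end{corollary}

Theorem 4 of \cite{LHZ} asserts (a), (b) and a $\chi^2_{d_1}$ limit with no condition such as (d). The term $\E_nm_+$ comes from empirical centering. If the splines are centered in the population, as in the Appendix of \cite{LHZ}, our proofs give the same results with the terms and conditions involving $m_+$ deleted. The condition $\Gamma=0$ remains.

The matrix $\Omega$ corresponds to the one found in \cite{WLLC} for independent data, fewer knots and smooth $\Gamma$. Here no smoothness of $\Gamma$ is required. Weighted chi-square limits as in (ii) are a known feature of empirical likelihood with estimated nuisance parameters \cite{HMV}.

\section{Examples}

In both examples $d_1=d_2=1$, $b(\theta)=\theta^2/2$, $a(\phi)=1$, and the observations are independent. Let $X$ be uniform on $[0,1]$, $U$ uniform on $\{-1,1\}$ and $\varepsilon$ standard normal, all independent. Put $s(x)=\sqrt3(2x-1)$.

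\subsection{Example 1: the slope}

Take $T_1=s(X)+U$ and $m_1=0$. Then $\bT$ is bounded, and $\E(\bT\bT^\top\mid X)$ has determinant $1$ and trace at most $5$. All assumptions of \cite{LHZ} hold. Since $\Sigma=\mathrm{diag}(1,2)$, Theorem 4 there claims that $\sqrt n(\hat\beta_1-\beta_1)$ tends to $\mathcal N(0,1/2)$.

This can be refuted directly. Given the predictors, $\hat\beta_1-\beta_1$ is exactly $\mathcal N(0,1/\mathrm{RSS})$, where RSS is the residual sum of squares from regressing $T_1$ on the linear splines. Because $s$ is such a spline, $\mathrm{RSS}\le\sum_iU_i^2=n$. The conditional variance of $\sqrt n(\hat\beta_1-\beta_1)$ is therefore at least $1$, whichever centering is used.

Here $\Omega=I$. By Theorem \ref{thm:beta}, $\sqrt n(\hat\beta_1-\tilde\beta_1)$ tends to $\mathcal N(0,1/2)$, and $-2\log\hat R(\bb)$ tends to $W_0^2+2W_1^2$ with $W_0,W_1$ independent standard normal. The step that fails in the supplement of \cite{LHZ} is the assertion that the term denoted $\widetilde I_{k2,v}$ is $o(n^{-1/2})$.

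\subsection{Example 2: the intercept}

Take $T_1=U$ and $m_1=s$, so that $\Gamma=0$. Subtracting the two normal equations for the intercept gives
\[
(\hat\beta_0-\tilde\beta_0)+(\hat\beta_1-\tilde\beta_1)\E_nU=\E_ns(X).
\]
Since $\sqrt n\,\E_ns(X)$ tends to $\mathcal N(0,1)$, statement (a) fails although $\bT$ and $X$ are independent.

\section{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}\setcounter{lemma}{0}

\subsection{Preliminaries}

Put $r_n=n^{-1/2}\log n$. The letters $c,C$ denote positive constants that may change from line to line. The symbols $O$ and $o$ refer to almost sure bounds. If a statement does not involve $h$ or $N$, choose them to satisfy (A7) and (A8). We have
\begin{equation}\label{rates}
H^2=o(n^{-1/2}),\qquad Nr_n=o(n^{-1/6}),\qquad r_n\max_{i\le n}|\bT_i|=o(1).
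\end{equation}
The last bound holds because $\max_{i\le n}|\bT_i|^{2+\delta}\le n\E_n|\bT|^{2+\delta}=O(n)$ by the ergodic theorem.

We use the following Bernstein inequality, which is Theorem 2.1 of \cite{Lieb}, derived from \cite{Rio}, with the variance of a block bounded trivially. If $\xi_i$ is stationary and centered, $|\xi_i|\le M$, $1\le k\le n$ and $t>4kM$, then
\begin{equation}\label{bern}
\Pr\Big(\Big|\sum_{i=1}^n\xi_i\Big|>t\Big)\le4\exp\Big(-\frac{t^2}{64nk\E\xi_1^2+3kMt}\Big)+\frac{4n}{k}\alpha(k).
\end{equation}

Call a sequence of nonrandom classes $\mathcal F_n$ of functions of one observation \emph{small} if $\mathcal F_n$ is covered by $O(n^C)$ brackets $[F^-,F^+]$ with $\|F^+-F^-\|_2\le1/n$. Finite classes of polynomial size are small.

\begin{lemma}\label{lem:dev}
Let $\mathcal F_n$ be small, with $|F|\le M_n\zeta$ for $F\in\mathcal F_n$. Suppose $M_n\ge1$ and $\E\zeta^p<\infty$ for some $p\ge2$. Then, almost surely for all large $n$,
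\[
|(\E_n-\E)F|\le C\big(r_n\|F\|_2+M_nr_n^{2-2/p}\big)\quad\text{for all }F\in\mathcal F_n.
\]
\end{lemma}

\begin{proof}
Clip the brackets at $\pm M_n\zeta$. Passing from $F$ to their endpoints costs at most $1/n\le r_n^2$, so we may assume that $\mathcal F_n$ has $O(n^C)$ elements. Let $\tau=r_n^{-2/p}$, so that $\tau r_n^2=\tau^{1-p}=r_n^{2-2/p}$. Apply (\ref{bern}) to the centered version of $F1_{\{\zeta\le\tau\}}$, with
\[
k=\lceil C_1\log n\rceil,\qquad t=C_2n\big(r_n\|F\|_2+M_n\tau r_n^2\big).
\]
Taking $C_1$ and then $C_2$ large makes the probability smaller than any given power of $n$. A union bound and the Borel--Cantelli lemma thus handle the truncated part. For the rest, the ergodic theorem gives
\[
(\E_n+\E)\big(|F|1_{\{\zeta>\tau\}}\big)\le M_n\tau^{1-p}(\E_n+\E)\zeta^p\le CM_n\tau^{1-p}.\qedhere
\]
\end{proof}

Consider functions $g=\ba_g^\top\bT+\sum_\alpha g_\alpha(X_\alpha)$ with $\E g_\alpha=0$ and $\E g_\alpha^2<\infty$. Define
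\[
[g]=|\ba_g|+\sum_\alpha\int_0^1|g_\alpha|,\qquad
\|g\|_*=|\ba_g|+\sum_\alpha\|g_\alpha\|_\infty,\qquad g_{-1}=g-g_1.
\]
Note that $|g|\le C\|g\|_*|\bT|$. Two elementary inequalities will be used:
\begin{align}
\langle g,g\rangle&\ge c\Big(\|\ba_g\|^2+\sum\nolimits_\alpha\|g_\alpha\|_2^2\Big)\ge c[g]^2,\label{coerc}\\
|\langle\psi,g-g_\alpha\rangle|&\le C[g]\int_0^1|\psi|\qquad\text{if $\psi$ is a function of $X_\alpha$}.\label{cross}
\end{align}
The second follows by conditioning on $X_\alpha$, since $w$, $\E(|\bT|\mid\bX)$ and the conditional densities are bounded.

For the first, (A6) provides $R$ with $\E(\bT\bT^\top1_{\{|\bT|\le R\}}\mid\bX)\ge c_QI/2$. On $\{|\bT|\le R\}$ the function $m$ is bounded, so $w\ge c$ there. Hence $\E(w\bT\bT^\top\mid\bX)\ge cI$, and in particular $\E(w\mid\bX)\ge c$. With $G=\sum_\alpha g_\alpha$ we have $g=(\ba_g+G\iota)^\top\bT$, so
\[
\langle g,g\rangle\ge c\,\E\|\ba_g+G\iota\|^2=c(\|\ba_g\|^2+\E G^2).
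\]
Finally, $\E G^2\ge c_f\int G^2\ge c_f\sum_\alpha\int(g_\alpha-\int g_\alpha)^2\ge(c_f/C_f)\sum_\alpha\E g_\alpha^2$. This proves (\ref{coerc}). It follows that the decomposition of $g$ is unique, that $\mathcal M$ is closed, and that $\Sigma$ and $\Omega$ are positive definite.

Let $\cS_n$ be the space of those $g$ whose components are linear splines. It contains the constants, so it is exactly the space over which $\hat m$ is fitted. It is spanned by the test functions
\[
\Psi_n=\{T_k\}_{k}\cup\{B_J(X_\alpha)/H\}_{J,\alpha},
\]
each of which has $[\psi]\le C$. The \emph{representer} of a linear functional $\Lambda$ on $\cS_n$ is the $q\in\cS_n$ with $\Lambda=\langle q,\cdot\rangle$.

\begin{lemma}\label{lem:stab}
For $g\in\cS_n$, $\|g\|_*\le C\max_{\psi\in\Psi_n}|\langle\psi,g\rangle|$. In particular, if $|\Lambda(g)|\le M[g]$ on $\cS_n$, then the representer of $\Lambda$ satisfies $\|q\|_*\le CM$.
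\end{lemma}

\begin{proof}
Denote the maximum by $M$. A linear spline satisfies $H\sum_J|g_\alpha(JH)|\le C\int|g_\alpha|$. So $g$ is a combination of test functions whose coefficients have absolute sum at most $C[g]$. By (\ref{coerc}), $c[g]^2\le\langle g,g\rangle\le CM[g]$, whence $[g]\le CM$.

Now (\ref{cross}) gives $|\langle B_J(X_\alpha)/H,g_\alpha\rangle|\le CM$ for all $J$. This says that $|D\gamma|\le CM$, where $\gamma_J=g_\alpha(JH)$ and $D_{JJ'}=\langle B_J(X_\alpha),B_{J'}(X_\alpha)\rangle/H$. The matrix $D$ is tridiagonal. Its eigenvalues lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$, because $z^\top Dz$ is comparable to
\[
H^{-1}\int\Big(\sum\nolimits_Jz_JB_J\Big)^2=\frac13\sum_{J=0}^N(z_J^2+z_Jz_{J+1}+z_{J+1}^2).
\]
Hence $D^{-1}=C_0^{-1}\sum_{j\ge0}(I-D/C_0)^j$. Each row of the $j$th power has at most $2j+1$ nonzero entries, each of size at most $(1-c_0/C_0)^j$. The absolute row sums of $D^{-1}$ are therefore bounded, and $\|g_\alpha\|_\infty=|\gamma|\le CM$.
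\end{proof}

The next lemma serves both stages of the estimator.

\begin{lemma}\label{lem:lin}
The following hold uniformly in $\psi\in\Psi_n\cup\{K_x:x\in[0,1]\}$ and $g\in\cS_n$.

(a) $\E_n(\psi e)=o(n^{-1/3})$ and $\E_n(|\psi||\bT|)=O(1)$.

(b) $|(\E_n-\E)(w\psi g)|\le o(1)|\ba_g|+CNr_n\|g\|_*$, and $|\E_ng_\alpha|\le CNr_n\|g\|_*$.

(c) Fix $M$. Uniformly over $|\ba_g|\le Mr_n$ and $\|g\|_*\le Mn^{-1/3}$, and over all numbers $|u_i|\le Mn^{-1/5}$ and $|v_i|\le MH^2$,
\[
\E_n\big[\psi\{b'(m+u+g+v)-b'(m+u)\}\big]=\langle\psi,g\rangle+o(|\ba_g|+n^{-1/2}).
\]
\end{lemma}

The bounds hold on a single event of probability one, so $g$, $u$ and $v$ may depend on the data.

\begin{proof}
Call $B_J(X_\alpha)/H$ and $K_x$ \emph{bumps}. Each bump satisfies $0\le\psi\le CN$ and $\int\psi\le1$. Thus $\|\psi U\|_2\le C\sqrt N$ whenever $\E(U^2\mid\bX)\le C$.

For such $U$ the class $\{K_xU\}_x$ is small. Indeed, cut $[0,1]$ into $n^3$ equal cells. Since $K$ is Lipschitz apart from possible jumps at $\pm1$, each cell $I$ satisfies
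\begin{equation}\label{osc}
\int\sup_{x,y\in I}|K_x-K_y|^2\le C(n^{-6}h^{-4}+n^{-3}h^{-2})=o(n^{-2}).
\end{equation}
Lemma \ref{lem:dev} now gives the following bounds.
\[
\begin{array}{llcccl}
\psi&F&\zeta&p&M_n&\text{order of }(\E_n-\E)F\\\hline
\text{bump}&\psi e&|e|&5/2&CN&\sqrt Nr_n+Nr_n^{6/5}=o(n^{-1/3})\\
T_j&\psi e&|\bT||e|&2&1&r_n\\
\text{bump}&\psi|\bT|,\ w\psi T_k&|\bT|&2&CN&Nr_n=o(1)\\
\text{bump}&w\psi B_J(X_\alpha)&1&5&CN&r_n\{\|\psi B_J(X_\alpha)\|_2+1\}\\
T_j&w\psi B_J(X_\alpha)&|\bT|&2&C&r_n
\end{array}
\]
For $F=|T_j||\bT|$ and $F=wT_jT_k$, the ergodic theorem gives $(\E_n-\E)F=o(1)$. This proves (a) and handles the term $\ba_g^\top\bT$ in (b).

Since $\sum_JB_J^2\le1$, the Cauchy--Schwarz inequality gives
\[
\sum\nolimits_J\|\psi B_J(X_\alpha)\|_2\le\sqrt{N+2}\,\|\psi\|_2\le CN.
\]
Write $g_\alpha=\sum_Jg_\alpha(JH)B_J$ and sum the last two rows over $J$. This gives the first bound in (b). The second follows in the same way with $1$ in place of $w\psi$.

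For (c), put $\Delta=g+v$, so that $|\Delta|\le C(|\ba_g||\bT|+n^{-1/3})$. By (\ref{rates}), $|\ba_g|\max_i|\bT_i|=o(1)$, so all arguments of $b'$ eventually lie in $\Theta$, together with the segments joining them to $m$. At each observation, Taylor's formula yields
\begin{align*}
|b'(m+u+\Delta)-b'(m+u)-wg|&\le C(|u||\Delta|+\Delta^2+H^2)\\
&\le o(1)|\ba_g||\bT|+C(n^{-8/15}+n^{-2/3}+H^2).
\end{align*}
Multiply by $|\psi|$ and average. By (a) and $|\bT|\ge1$, the result is $o(|\ba_g|+n^{-1/2})$. By (b) and (\ref{rates}), $\E_n(w\psi g)$ differs from $\langle\psi,g\rangle$ by the same order.
\end{proof}

\begin{lemma}\label{lem:fix}
Let $v$ be a function with $\|v\|_\infty\le CH^2$, and let $g^*$ be the representer of $q\mapsto\E_n(qe)$. Almost surely for all large $n$, $L(m+v+g)$ has a unique maximizer $\hat g$ over $g\in\cS_n$. Moreover,
\[
\|g^*\|_*=o(n^{-1/3}),\qquad|\ba_{g^*}|=O(r_n),\qquad\|\hat g-g^*\|_*=o(|\ba_{g^*}|+n^{-1/2}).
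\]
The same holds with $\cS_n$ replaced by the span of $T_0,\ldots,T_{d_1}$.
\end{lemma}

\begin{proof}
The first bound follows from Lemmas \ref{lem:stab} and \ref{lem:lin}(a). By Lemma \ref{lem:stab}, each coordinate of $g\mapsto\ba_g$ has a nonrandom representer $q$ with $|q|\le C|\bT|$. The corresponding coordinate of $\ba_{g^*}$ is $\langle q,g^*\rangle=\E_n(qe)$. This is $O(r_n)$ by Lemma \ref{lem:dev} with $\zeta=|\bT||e|$ and $p=2$.

Define a continuous map $\Phi:\cS_n\to\cS_n$ by
\[
\langle q,\Phi(g)\rangle=\langle q,g\rangle+\E_n[q\{Y-b'(m+v+g)\}],\qquad q\in\cS_n.
\]
On the ball $\|g-g^*\|_*\le r_n$, Lemma \ref{lem:lin}(c) with $u=0$ gives, for $\psi\in\Psi_n$,
\[
\langle\psi,\Phi(g)-g^*\rangle=\langle\psi,g\rangle-\E_n[\psi\{b'(m+v+g)-b'(m)\}]=o(|\ba_g|+n^{-1/2}).
\]
By Lemma \ref{lem:stab}, $\|\Phi(g)-g^*\|_*=o(|\ba_g|+n^{-1/2})=o(r_n)$. So $\Phi$ eventually maps the ball into itself, and Brouwer's theorem gives a fixed point $\hat g$. A fixed point solves the score equations, and is a maximizer by concavity. The third bound follows on using $|\ba_{\hat g}|\le|\ba_{g^*}|+\|\hat g-g^*\|_*$.

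Since $b$ is strictly convex, the difference $g$ of two maximizers vanishes at every observation. Lemmas \ref{lem:stab} and \ref{lem:lin}(b) then give $\|g\|_*\le o(1)\|g\|_*$, so $g=0$.

For the span of the $T_k$, use only the test functions $T_k$. The invertibility of $\Sigma$ then takes the place of Lemma \ref{lem:stab}.
\end{proof}

\subsection{Oracle estimators}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
(i) For $h\le1/2$, at least half the mass of $K_x$ lies in $[0,1]$. Hence
\begin{equation}\label{mass}
c\le\langle K_x,1\rangle\le C\qquad\text{for all }x\in[0,1].
\end{equation}
Let $a_\pm=m_1(x)\pm n^{-1/5}$. Where $K_x\ne0$ we have $a_\pm+m_{-1}=m\pm n^{-1/5}+O(h)$. Taylor's formula and Lemma \ref{lem:lin}(a), (b) give, uniformly in $x$,
\[
\tilde\ell'(a_\pm,x)=\E_n(K_xe)\mp n^{-1/5}\{\E_n(wK_x)+o(1)\}=\mp n^{-1/5}\{\langle K_x,1\rangle+o(1)\}.
\]
So the strictly decreasing function $\tilde\ell'(\cdot,x)$ vanishes in $(a_-,a_+)$, an interval that eventually lies in $A$.

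(ii) Apply Lemma \ref{lem:fix} to the span of the $T_k$, with $v=0$. Here $\ba_{g^*}=\Sigma^{-1}\E_n(\bT e)$. This is $O_p(n^{-1/2})$ because the summands are uncorrelated by (A3$'$).
\end{proof}

\subsection{Spline-backfitted kernel estimators}

Let $\bar m_\alpha$ be the linear spline interpolating $m_\alpha$ at the knots. By (A1), $\|\bar m_\alpha-m_\alpha\|_\infty\le CH^2$. Apply Lemma \ref{lem:fix} with $v=\sum_\alpha(\bar m_\alpha-m_\alpha)$. Since $m+v\in\cS_n$, the first-stage fit exists uniquely and equals $m+v+\hat g$. Centering its components empirically gives
\begin{equation}\label{center}
\hat m_\alpha=\bar m_\alpha+\hat g_\alpha-\mu_\alpha,\qquad
\hat\bb=\bb+\ba_{\hat g}+\iota\sum\nolimits_\alpha\mu_\alpha,
\end{equation}
where, by Lemmas \ref{lem:lin}(b) and \ref{lem:dev},
\begin{equation}\label{mu}
\mu_\alpha=\E_n(\bar m_\alpha+\hat g_\alpha)=\E_nm_\alpha+o(n^{-1/2})=O(r_n).
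\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sbk}]
Let $q_x$ be the representer of $g\mapsto\langle K_x,g_{-1}\rangle$. By (\ref{cross}) and Lemma \ref{lem:stab},
\[
|q_x|\le C|\bT|,\qquad|q_x-q_y|\le C|\bT|\int|K_x-K_y|.
\]
By (\ref{osc}), the class $\{q_xe\}_x$ is small. Lemma \ref{lem:dev} with $\zeta=|\bT||e|$ and $p=2$ shows that
\[
\langle K_x,g^*_{-1}\rangle=\langle q_x,g^*\rangle=\E_n(q_xe)=O(r_n)
\]
uniformly in $x$. Together with $\|\hat g-g^*\|_*=o(r_n)$ and (\ref{mu}), this gives a constant $C_1$ such that, for all large $n$,
\begin{equation}\label{key}
\sup\nolimits_x|\langle K_x,\mu_1+\hat g_{-1}\rangle|\le C_1r_n.
\end{equation}

By (\ref{center}), $\hat m_{-1}-m_{-1}=\mu_1+\hat g_{-1}+O(H^2)$. Fix $M$ and apply Lemma \ref{lem:lin}(c) with $\psi=K_x$ and $g=\pm Mr_n+\mu_1+\hat g_{-1}$. Take $u=\tilde m_{K,1}(x)-m_1(X_1)$ where $K_x\ne0$, and $u=0$ elsewhere. Lemma \ref{lem:oracle}(i) shows that $|u|\le2n^{-1/5}$ and that $\tilde\ell'\{\tilde m_{K,1}(x),x\}=0$. Subtracting this zero score, we obtain, uniformly in $x$,
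\[
\hat\ell'\{\tilde m_{K,1}(x)\pm Mr_n,x\}=\mp Mr_n\langle K_x,1\rangle-\langle K_x,\mu_1+\hat g_{-1}\rangle+o(r_n).
\]
By (\ref{mass}) and (\ref{key}), the first term determines the sign when $M$ is large. The strictly decreasing function $\hat\ell'(\cdot,x)$ therefore has its zero within $Mr_n$ of $\tilde m_{K,1}(x)$, for every $x\in[0,1]$. This zero eventually lies in $A$, so it is $\hat m_{\mathrm{SBK},1}(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
(i) Let $\Gamma_n$ be the projection of $\bT$, equivalently of $\Gamma$, on $\mathcal M\cap\cS_n$. Continuous functions are dense in $L^2[0,1]$ and are uniform limits of their spline interpolants. After centering the interpolants, we conclude that $\E\|\Gamma_n-\Gamma\|^2\to0$. Hence
\[
\Omega_n=\E\{w(\bT-\Gamma_n)(\bT-\Gamma_n)^\top\}\to\Omega.
\]
The coordinates of $\bT-\Gamma_n$ lie in $\cS_n$ and are orthogonal to $\mathcal M\cap\cS_n$. Testing $g^*$ against them gives
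\[
\Omega_n\ba_{g^*}=\E_n\{(\bT-\Gamma_n)e\}=\E_n(\bT^\perp e)+o_p(n^{-1/2}).
\]
The last step uses $n\E\|\E_n\{(\Gamma_n-\Gamma)e\}\|^2\le C\E\|\Gamma_n-\Gamma\|^2$, which holds by (A3$'$). In particular $\ba_{g^*}=O_p(n^{-1/2})$. Lemma \ref{lem:fix}, (\ref{center}) and (\ref{mu}) now give the expansion.

Normalized sums of stationary ergodic square-integrable martingale differences are asymptotically normal, with the covariance of a single term \cite{Bill}. Apply this to $\Omega^{-1}\bT^\perp e$ and, in view of Lemma \ref{lem:oracle}(ii), to $(\Omega^{-1}\bT^\perp-\Sigma^{-1}\bT)e$. The stated covariances follow from $\E(e^2\mid\bT,\bX)=a(\phi)w$ and $\E(w\bT^\perp\bT^\top)=\Omega$.

(ii) The first limit follows from the expansion, since $m_+$ and $\bT^\perp e$ are uncorrelated. By (\ref{center}), $u=\hat m_+-m_+$ is uniformly $O(n^{-1/3})$, so $|\hat Z-Z|\le Cn^{-1/3}|\bT|$. As $\E|Z|^2<\infty$, it follows that
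\[
\max\nolimits_i|\hat Z_i|=o_p(\sqrt n),\qquad\E_n(\hat Z\hat Z^\top)\to_pS=a(\phi)\Sigma.
\]
Combine the score equation $\E_n[\bT\{Y-b'(\hat m)\}]=0$ with Lemma \ref{lem:lin}(c), for this $u$ and $g=(\hat\bb-\bb)^\top\bT$. This gives
\[
U_n=\sqrt n\,\E_n\hat Z=\sqrt n\,\Sigma(\hat\bb-\bb)+o_p(1)=O_p(1).
\]

The rest is the usual empirical likelihood expansion \cite{Owen}. Uniformly for bounded $\lambda$,
\[
2\sum\nolimits_i\log(1+n^{-1/2}\lambda^\top\hat Z_i)=2\lambda^\top U_n-\lambda^\top S\lambda+o_p(1).
\]
The left side is concave and vanishes at $0$. With probability close to one it is negative on a large sphere. It then has an interior maximum, of value $U_n^\top S^{-1}U_n+o_p(1)$. At the maximizer, the weights $p_i=n^{-1}(1+n^{-1/2}\lambda^\top\hat Z_i)^{-1}$ are feasible and satisfy the Lagrange conditions for $\hat R(\bb)$. So the maximum equals $-2\log\hat R(\bb)$, and
\begin{equation}\label{wald}
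-2\log\hat R(\bb)=n(\hat\bb-\bb)^\top\Sigma(\hat\bb-\bb)/a(\phi)+o_p(1).
\end{equation}
This gives the second limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The first claim follows from Theorem \ref{thm:beta}(i), because $\hat\beta_k^\circ=\hat\beta_k$ for $k\ge1$. The same theorem shows that (d) implies (a).

Repeating the last argument with $Z$ in place of $\hat Z$, and using Lemma \ref{lem:oracle}(ii), gives (\ref{wald}) for $\tilde R$ and $\tilde\bb$. Hence (a) implies (b). It also gives $-2\log\tilde R(\bb)\xrightarrow{d}\chi^2_{d_1+1}$, so (b) implies (c).

Finally, $V\ge a(\phi)\Sigma^{-1}$. The limit of $-2\log\hat R(\bb)$ therefore has mean $\mathrm{tr}(\Sigma V)/a(\phi)\ge d_1+1$, with equality only if $\Omega=\Sigma$ and $\E m_+^2=0$. This shows that (c) implies (d), and it rules out $\chi^2_{d_1}$.
\end{proof}

\end{document}
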